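\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\Teff}{T_{\mathrm{eff}}}
\newcommand{\Deff}{D_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\title{What Is the Optimal Number of Pretraining Tasks for\\ In-Context Learning of Linear Regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
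\maketitle

\begin{abstract}
A pretrained attention model can solve a new regression task from the examples in its prompt, an ability known as \emph{in-context learning} (ICL). For single-layer linear attention and a Gaussian prior, \citet{wu2024} bounded the number of tasks that stochastic gradient descent (SGD) needs for pretraining. In this paper, we determine the optimal task complexity for the same model, data, and risk. We give a one-pass pretraining rule whose excess risk after $T$ tasks is $O(1/T)$ times the label variance, uniformly over the dimension, the context length, and the covariance spectrum. We refine this to a spectrum-dependent rate and prove minimax lower bounds that match it up to constant factors. We also show that changing the rule is necessary. For isotropic covariates in dimension $d$ with $d$ context examples, a small excess risk $\epsilon$ takes $\Theta(1/\epsilon)$ tasks, whereas one-pass SGD from zero needs $\Omega(d^2/\epsilon)$ tasks under every stepsize schedule.
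\end{abstract}

\section{Introduction}

Linear regression is a standard testbed for \emph{in-context learning} (ICL). A transformer pretrained on random regression tasks predicts well on a fresh task with no update to its weights \citep{garg2022}, and a finite pool of pretraining tasks is enough for this behavior to appear \citep{raventos2023}. How small that pool can be is a basic statistical question.

\citet{wu2024} study this question for a linearly parameterized single-layer linear attention model, pretrained on $T$ tasks with $N$ context examples each. Their main theorem bounds the excess ICL risk of one-pass SGD by an optimization error plus a term of order $\Deff\log(T)/T$. The effective dimension $\Deff$ grows with $T$ and can reach $d^2$, so the bound is $\tilde O(d^2/T)$ for isotropic covariates and decays more slowly than $1/T$ for power-law spectra. Later analyses of isotropic covariates work with order $d^2$ prompts \citep{lu2025,letey2025}, or with order $d$ prompts when each has order $d$ queries \citep{bordelon2025}. These results describe particular training methods. They leave open how many tasks the problem itself requires.

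\paragraph{Our contributions.}
We answer this question in the setting of \citet{wu2024}. We first give \textbf{a pretraining rule with a spectrum-free task complexity} (see Theorem~\ref{thm:main}). For labels of unit variance, its excess risk is $O(\min\{1,d/N\}/T)$ for every covariance matrix. It also satisfies a finer, spectrum-dependent bound. On every instance, that bound with $T$ tasks is at most a constant times the bound of \citet{wu2024} for zero-initialized SGD with $(N+1)T$ tasks (see Corollary~\ref{cor:compare}). The hyperparameters only have to be correct up to constant factors, and they can be chosen from the data (see Theorem~\ref{thm:adaptive}).

We then prove \textbf{matching lower bounds for all pretraining rules} (see Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}). There is no logarithmic gap. In particular, the worst-case number of tasks needed for excess risk $\epsilon$ is
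\[
\Theta\Big(1+\frac{\min\{1,\,d/N\}}{\epsilon}\Big).
\]

Finally, we prove \textbf{a lower bound for SGD with arbitrary stepsizes} (see Proposition~\ref{prop:sgd}). When the noise is a constant fraction of the label variance, it shows that the earlier bound is tight for its own algorithm up to a factor of $\log T$. Our rates therefore cannot be reached by a better analysis of that algorithm.

\section{Related Work}

\paragraph{Pretraining linear attention.}
The population loss of single-layer linear attention is minimized by one step of preconditioned gradient descent \citep{ahn2023,zhang2024,mahankali2024}. \citet{bai2023} bound the pretraining error of transformers through uniform convergence. The closest work to ours is \citet{wu2024}, whose Theorem~4.1 is, to our knowledge, the best available non-asymptotic guarantee for this model under a general covariance. For isotropic covariates, \citet{lu2025} and \citet{letey2025} compute the limiting risk of regularized empirical risk minimization with $\Theta(d^2)$ prompts drawn from $\Theta(d)$ distinct tasks. \citet{bordelon2025} show that SGD succeeds with $\Theta(d)$ prompts if each has $\Theta(d)$ queries. \citet{kwon2026} study task diversity through gradient flow on the population loss. None of these papers gives the minimax task complexity.

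\paragraph{Stochastic approximation of a matrix inverse.}
The recursion in our rule is not new. \citet{agarwal2017} use it to approximate an inverse Hessian, and \citet{godichon2024} prove almost sure rates for a symmetrized and averaged variant in fixed dimension. Directly inverting a regularized sample covariance incurs a bias \citep[see][]{zhangpilanci2023}. Our analysis of the recursion draws on the theory of averaged SGD for least squares \citep{bach2013,jain2018}, and our lower bound for SGD is in the spirit of \citet{wu2022}.

\paragraph{Signal strength and covariance estimation.}
Estimating a signal-to-noise ratio from quadratic statistics of the labels follows \citet{dicker2014} and \citet{kong2018}. We weight such a statistic by a learned matrix so that it is accurate for every spectrum. Our minimax bounds use the methods of Assouad and Le Cam \citep[see][]{tsybakov2009}; \citet{cai2010} apply these to covariance matrices.

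\section{Preliminaries}

\paragraph{Linear regression with a Gaussian prior.}
We adopt the data model of \citet{wu2024}.

\begin{assumption}[Data from one task]\label{assump:data}
An \emph{instance} is an unknown triple $\theta=(H,\psi^2,\sigma^2)$, where $H\in\mathbb R^{d\times d}$ is nonzero and positive semidefinite, $\psi^2>0$, and $\sigma^2\ge0$. A task draws $\beta\sim\Ncal(0,\psi^2I)$. Given $\beta$, it produces $N+1\ge2$ independent examples $(x_k,y_k)$ with $x_k\sim\Ncal(0,H)$ and $y_k\mid x_k\sim\Ncal(\beta^\top x_k,\sigma^2)$.
\end{assumption}

Pretraining has access to $T$ independent tasks. Throughout, we write
\[
m:=N+1,\qquad n:=mT,\qquad V:=\E y_1^2=\psi^2\tr(H)+\sigma^2,\qquad \mu:=\frac{V}{m\psi^2},
\]
and we call $\mu$ the \emph{ridge level}. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise. For matrices, $\la X,Y\ra:=\tr(X^\top Y)$, and $\|X\|$ is the operator norm.

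\paragraph{The attention model and its ICL risk.}
With parameter $\Gamma\in\mathbb R^{d\times d}$, the restricted linear attention model predicts $y_m$ by $x_m^\top\Gamma z$, where $z:=\frac1N\sum_{k\le N}y_kx_k$. Its ICL risk and excess risk are
\[
\risk_N(\Gamma):=\E(x_m^\top\Gamma z-y_m)^2,\qquad \Delta_N(\Gamma):=\risk_N(\Gamma)-\min\risk_N .
\]
Define $R:=(H+\mu I)^{-1}$, $P:=HR$, and $A:=H(H+\mu I)$. \citet[Section~3]{wu2024} compute $\tilde H:=\E zz^\top=\frac mN\psi^2A$. Since $\risk_N(\Gamma)=V-2\psi^2\tr(\Gamma H^2)+\tr(H\Gamma\tilde H\Gamma^\top)$, completing the square shows that $\Gamma^*:=\frac NmR$ is a minimizer and that
\begin{equation}\label{eq:loss}
\Delta_N\Big(\frac NmG\Big)=\frac Nm\psi^2\,\ell(G),\qquad \ell(G):=\big\|H^{1/2}(G-R)A^{1/2}\big\|_\Fr^2 .
\end{equation}

\paragraph{The SGD baseline.}
Let $\lambda_1\ge\dots\ge\lambda_d$ and $\tilde\lambda_1\ge\dots\ge\tilde\lambda_d$ be the eigenvalues of $H$ and $\tilde H$. The baseline starts from $\Gamma_0=0$ and takes one step on the data of each task,
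\begin{equation}\label{eq:sgd}
\Gamma_t=\Gamma_{t-1}-\gamma_t\big(x_m^\top\Gamma_{t-1}z-y_m\big)x_mz^\top,\qquad t=1,\dots,T.
\end{equation}
Put
\[
p_i:=\frac{\lambda_i}{\lambda_i+\mu},\qquad \alpha_i:=\frac Nm\psi^2\lambda_ip_i,\qquad \pi_{ij}:=\prod_{t=1}^T(1-\gamma_t\lambda_i\tilde\lambda_j).
\]
Suppose the stepsize starts at $\gamma_0\le1/(C\tr(H)\tr(\tilde H))$ for a large constant $C$ and is halved every $\Teff:=T/\log T$ steps. Then Theorem~4.1 of \citet{wu2024} gives
\begin{equation}\label{eq:old}
\E\Delta_N(\Gamma_T)\lesssim \mathsf U_T:=\sum_i\alpha_i\pi_{ii}^2+V\frac{\Deff}{\Teff},\qquad
\Deff:=\sum_{i,j}\min\big\{1,(\gamma_0\Teff\lambda_i\tilde\lambda_j)^2\big\}.
\end{equation}
That theorem also allows other initializations commuting with $H$. Our comparisons use $\Gamma_0=0$, as do the examples in that paper.

\section{The Optimal Task Complexity of Pretraining an Attention Model}

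\paragraph{Pretraining rule.}
The hyperparameters are a stepsize $\eta$ and an interval $[\mu_-,\mu_+]\subset(0,\infty)$. We form four disjoint folds of $\tau:=\lfloor T/4\rfloor$ tasks and set $b:=\lfloor m\tau/2\rfloor$. A \emph{covariate pass} with weight decay $\nu$ reads $2b$ covariates $x_1,\dots,x_{2b}$ from a fold and returns $\bar G$, where
\begin{equation}\label{eq:pass}
G_0=0,\qquad G_k=G_{k-1}-\eta\big(G_{k-1}(x_kx_k^\top+\nu I)-I\big),\qquad \bar G:=\frac1b\sum_{k=b+1}^{2b}G_k .
\end{equation}
The labels are used to learn $\nu$. Within a task, take two disjoint sets of $h:=\lfloor m/2\rfloor$ examples. Let $z',z''$ be the averages of $y_kx_k$ over these sets, and let $\hat H',\hat H''$ be the averages of $x_kx_k^\top$. For a matrix $B$, define
\begin{equation}\label{eq:uq}
u(B):=z'^\top Bz'',\qquad q(B):=\tr(\hat H'B\hat H'').
\end{equation}
The rule has three steps.
\begin{enumerate}[leftmargin=*]
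\item Run covariate passes with $\nu=\mu_+$ on folds 1 and 2, and call the outputs $G'$ and $G''$.
\item Let $\hat u$, $\hat q$, and $\hat V$ be the averages over fold 3 of $u(G'^\top G'')$, $q(G'^\top G'')$, and the squared labels. Let $\hat\mu$ be the point of $[\mu_-,\mu_+]$ closest to $\hat V\hat q/(m\hat u)$, with $\hat\mu:=\mu_+$ if $\hat u=0$.
\item Run a covariate pass with $\nu=\hat\mu$ on fold 4, and output $\hat\Gamma:=\frac Nm\bar G$.
\end{enumerate}
The rule reads the data once. As $q(G'^\top G'')=\la G'\hat H',G''\hat H''\ra$, it can be run with $O(d^2)$ memory and $O(d^2)$ operations per example.

Our rate depends on three sums over the spectrum:
\begin{equation}\label{eq:rate}
\rho_T:=\psi^2\bigg(\frac{SD}{mT}+\frac{\mu F}{1+TD}\bigg),\qquad
S:=\sum_i\lambda_ip_i,\quad D:=\sum_ip_i^2,\quad F:=\sum_ip_i^2(1-p_i).
\end{equation}
The next theorem is our main upper bound. It is proved in Appendix~\ref{app:upper}.

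\begin{theorem}[Optimal task complexity]\label{thm:main}
Let $T\ge4$. Suppose that $\mu\in[\mu_-,\mu_+]$, write $\kappa:=\mu_+/\mu_-$, and let
\[
\eta_0:=\frac1{8\kappa m\mu_+}\ \le\ \eta\ \le\ \eta_1:=\frac1{4\kappa(S+\mu)} .
\]
The choice $\eta=\eta_0$ is always allowed. With constants depending only on $\kappa$,
\begin{equation}\label{eq:main}
\E\Delta_N(\hat\Gamma)\ \lesssim\ \rho_T+\frac{\psi^2D}{\eta mT}\ \lesssim\ V\,\frac{1+D}{NT}\ \lesssim\ \frac VT\min\Big\{1,\frac dN\Big\}.
\end{equation}
If $\eta\asymp\eta_1$, then $\E\Delta_N(\hat\Gamma)\lesssim\rho_T$.
\end{theorem}

The first term of $\rho_T$ is the cost of learning $H$ from $mT$ covariates. The second is the cost of learning the ridge level from the labels. In place of the factor $\Deff\le d^2$ in \eqref{eq:old}, the bound \eqref{eq:main} has $(1+D)/N$, which never exceeds $3$. The optimization error and the logarithm are gone as well. Under the normalization $\psi^2\asymp V\asymp1$, the fixed choices $\mu_\pm\asymp1/N$ and $\eta=\eta_0$ give \eqref{eq:main} with no knowledge of $H$.

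The theorem is informative even for $T=4$. We have $\min\risk_N-\sigma^2=\psi^2(\tr(H)-\frac NmS)\ge\psi^2\mu D$, and the first bound in \eqref{eq:main} is $O(\psi^2\mu D)$. So four tasks already give $\E\risk_N(\hat\Gamma)-\sigma^2\lesssim\min\risk_N-\sigma^2$.

When even the scales are unknown, part of the data can be used to select the hyperparameters. The proof is in Appendix~\ref{app:adaptive}.

\begin{theorem}[Pretraining without tuning]\label{thm:adaptive}
There is an absolute constant $C$ such that the following holds. For $\delta\in(0,1)$ and $T\ge C\log(e/\delta)$, there is a one-pass rule, whose only inputs are the data and $\delta$, such that on every instance
\[
\E\big[\Delta_N(\hat\Gamma)\ \big|\ \text{the first $2\lfloor T/3\rfloor$ tasks}\big]\lesssim\log(e/\delta)\,\rho_T
\]
with probability at least $1-\delta$.
\end{theorem}

We next compare $\rho_T$ with the earlier bound, first in general and then on the three spectra considered by \citet{wu2024}. Both corollaries are proved in Appendix~\ref{app:sgd}.

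\begin{corollary}[Instance-wise comparison]\label{cor:compare}
For every instance, every $T\ge4$, and every $\gamma_0$ allowed in \eqref{eq:old}, we have $\rho_T\lesssim\mathsf U_{(N+1)T}$.
\end{corollary}

\begin{corollary}[Examples]\label{cor:examples}
Assume that $\sigma^2\asymp\psi^2\asymp\tr(H)\asymp1$ and $d\ge N$.
\begin{enumerate}[leftmargin=*]
\item \textbf{The uniform spectrum.} If $H$ has $s\ge N$ eigenvalues equal to $1/s$ and the rest are zero, then
\[
\rho_T\asymp\frac{N^2}{s^2T}+\min\Big\{\frac Ns,\ \frac1{NT}\Big\}.
\]
\item \textbf{The polynomial spectrum.} If $\lambda_i=i^{-a}$ for a constant $a>1$, then $\rho_T\asymp N^{\frac1a-1}/T$.
\item \textbf{The exponential spectrum.} If $\lambda_i=2^{-i}$, then $\rho_T\asymp\log(N+1)/(NT)$.
\end{enumerate}
\end{corollary}

The corresponding bounds in Corollary~4.2 of \citet{wu2024} are $s^2/\Teff$ for $\Teff>s^2$, at best $\Teff^{1/a-1}$, and $(N^2+\log^2\Teff)/\Teff$. The last two require $N^3=o(\Teff)$. For both decaying spectra, our rates show that longer prompts reduce the number of tasks needed.

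\section{The Statistical Limits of Pretraining}

We now show that $\rho_T$ is the right rate and that the baseline does not attain it.

\paragraph{Arbitrary pretraining rules.}
For a class $\mathcal C$ of instances, let
\[
\mathfrak M_T(\mathcal C):=\inf_{\hat\Gamma}\sup_{\theta'\in\mathcal C}\E_{\theta'}\Delta_N(\hat\Gamma).
\]
The infimum is over all measurable functions of the $T$ tasks, and $\Delta_N$ is evaluated under $\theta'$. The \emph{neighborhood} of $\theta$ is
\[
\mathcal U(\theta):=\Big\{\theta':\ \tfrac12H\preceq H'\preceq\tfrac32H,\quad \tfrac12\psi^2\le\psi'^2\le\tfrac32\psi^2,\quad \tfrac12V\le V'\le\tfrac32V\Big\}.
\]
Let $S_n$ and $D_n$ be the sums $S$ and $D$ restricted to indices $i\le n=mT$. The following two results are proved in Appendix~\ref{app:lower}.

\begin{theorem}[Local minimax lower bound]\label{thm:lower}
For every instance $\theta$ and all $N,T\ge1$,
\[
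\mathfrak M_T(\mathcal U(\theta))\gtrsim\psi^2\bigg(\frac{S_nD_n}{mT}+\frac{\mu F}{1+TD}\bigg).
\]
\end{theorem}

The rule in this bound may depend on the center $\theta$. It therefore has at least as much prior information as Theorem~\ref{thm:main} uses.

\begin{corollary}[Minimax rates]\label{cor:minimax}
Let $T\ge4$ and let $\theta$ be any instance.
\begin{enumerate}[leftmargin=*]
\item If $D-D_n\le\max\{1,D_n\}$, then $\mathfrak M_T(\mathcal U(\theta))\asymp\rho_T$. The condition holds for every spectrum once $T\ge\min\{m,d/m\}$.
\item Let $\mathcal V(\theta)$ contain the $d$-dimensional instances whose values of $\psi^2,V,S,D,F$ are within a factor $C_0$ of those of $\theta$, where $C_0$ is a large absolute constant. Then $\mathfrak M_T(\mathcal V(\theta))\asymp\rho_T$, with no further condition.
\item Let $\mathcal C_d$ contain the $d$-dimensional instances with $\psi^2,V\in[\frac12,2]$. Then $\mathfrak M_T(\mathcal C_d)\asymp\min\{1,d/N\}/T$.
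\end{enumerate}
\end{corollary}

\paragraph{The SGD baseline.}
The proof of the next proposition is in Appendix~\ref{app:sgd}.

\begin{proposition}[A lower bound for SGD]\label{prop:sgd}
Let $r_i$ be the multiplicity of the eigenvalue $\lambda_i$. For all deterministic stepsizes, the iterate \eqref{eq:sgd} satisfies
\[
\E\Delta_N(\Gamma_T)\ \ge\ \sum_i\alpha_i\pi_{ii}^2+\frac{\sigma^2}{T}\sum_{i,j}(1-\pi_{ij})^2\ \ge\ \frac12\sum_i\min\Big\{\alpha_i,\frac{r_i\sigma^2}{T}\Big\}.
\]
For the schedule in \eqref{eq:old} and $T\ge4$, it follows that $\E\Delta_N(\Gamma_T)\gtrsim\sigma^2\mathsf U_T/(V\log T)$.
\end{proposition}

For the uniform spectrum with $s=N=d$, SGD has excess risk $\Omega(\min\{1,d^2/T\})$, while the optimum is $\Theta(1/T)$. For the polynomial spectrum with $T\ge N$ and $d\ge NT$, we have $\alpha_i\asymp\min\{i^{-a},Ni^{-2a}\}\gtrsim1/T$ for all $i\le(NT)^{1/(2a)}$. SGD then has excess risk $\Omega((NT)^{1/(2a)}/T)$, so no schedule attains the optimal exponent of $T$.

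\section{Technique Overview}

We outline the ideas behind Theorems~\ref{thm:main} and~\ref{thm:lower}.

\paragraph{Key idea 1: a preconditioned gradient.}
By \eqref{eq:loss}, the gradient of the ICL risk in $G$ is proportional to $H\big(G(H+\mu I)-I\big)H$. Dropping the two outer factors leaves an expression that is linear in $H$, so one covariate estimates it without bias. Thus \eqref{eq:pass} with $\nu=\mu$ is a stochastic gradient method for the ICL risk, preconditioned by $H^{-1}$ on both sides, although $H$ is never inverted. Since $\tr(H)\le m\mu$, a stepsize of order $1/(m\mu)$ is stable. The mean error then contracts by a constant factor per task, whatever the spectrum.

\paragraph{Key idea 2: a weighted moment equation.}
For every fixed $B$ we have $\E u(B)=\psi^2\E q(B)$, which identifies $\psi^2$ and hence $\mu$. The weight $B=R^2$ gives relative variance $O(1/(TD))$, as required for \eqref{eq:rate}, but $R$ is unknown. Squaring one estimate of $R$ would turn its noise into a systematic error. We multiply two independent estimates instead. The variance of the resulting statistic factorizes, so second moments of a single pass suffice.

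\paragraph{Key idea 3: a linear residual.}
In the lower bound, both the target $R$ and the weight $A$ vary with $H$. Comparable covariances need not have comparable weights, because squaring is not operator monotone. We avoid this difficulty through the identity
\[
\ell(G)=\big\|H^{1/2}\big(G(H+\mu I)-I\big)P^{1/2}\big\|_\Fr^2 .
\]
The residual is affine in $H$, and the weights $H$ and $P$ change only by constant factors over $\mathcal U(\theta)$. Assouad's method then applies entry by entry.

\section{Conclusion}

We have determined the minimax task complexity of pretraining single-layer linear attention for linear regression with a Gaussian prior. A one-pass rule attains it, while SGD on the squared loss can need a factor of $d^2$ more tasks. Our rule relies on the isotropic prior and Gaussian covariates of Assumption~\ref{assump:data}, and we do not analyze training under the non-convex attention parameterization. When the condition in Corollary~\ref{cor:minimax}(1) fails, we prove optimality over $\mathcal V(\theta)$, but the exact rate over $\mathcal U(\theta)$ remains open.

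\appendix

\section{Basic Facts}

In all proofs we work in an eigenbasis of $H$, with basis vectors $e_i$. We write $X\precsim Y$ if $X\preceq CY$ for a constant $C$.

The identity $\lambda_i=\lambda_ip_i+\mu p_i$ and the definition of $\mu$ give
\begin{equation}\label{eq:facts}
\mu F\le\mu D\le S\le\tr(H)\le m\mu,\qquad \lambda_1\le S+\mu,\qquad \tr(H^2)\le(\lambda_1+\mu)S .
\end{equation}
In particular, $D\le\min\{d,m\}$ and $\eta_0\le\eta_1$. For $R_\nu:=(H+\nu I)^{-1}$ with $\nu\asymp\mu$,
\begin{equation}\label{eq:shift}
\ell(R_\nu)=\sum_i\frac{\lambda_i^2(\nu-\mu)^2}{(\lambda_i+\mu)(\lambda_i+\nu)^2}\asymp\Big(\frac\nu\mu-1\Big)^2\mu F .
\end{equation}
Finally, for $x\sim\Ncal(0,\Sigma)$ and any square matrix $B$,
\begin{equation}\label{eq:gauss}
\Var(x^\top Bx)=\tfrac12\big\|\Sigma^{1/2}(B+B^\top)\Sigma^{1/2}\big\|_\Fr^2\le2\big\|\Sigma^{1/2}B\Sigma^{1/2}\big\|_\Fr^2 .
\end{equation}

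\section{Upper Bounds}\label{app:upper}

In Appendices~\ref{app:pass}--\ref{app:main}, the assumptions of Theorem~\ref{thm:main} are in force and constants may depend on $\kappa$. Note that $\tau\ge T/7$, $b\ge n/21$, and $h\ge m/3$.

\subsection{The Covariate Pass}\label{app:pass}

\begin{lemma}[Moments of a covariate pass]\label{lem:pass}
Fix $\nu\in[\mu_-,\mu_+]$. Let $\bar G$ be given by \eqref{eq:pass} and let $\bar R:=\E\bar G$.
\begin{enumerate}[leftmargin=*]
\item $\bar R$ is diagonal, and $c_\kappa R\preceq\bar R\preceq R_\nu\preceq\kappa R$ for some $c_\kappa\in(0,1)$ depending only on $\kappa$. Moreover, $\|H^{1/2}(\bar R-R_\nu)A^{1/2}\|_\Fr^2\lesssim D/(\eta n)$.
\item For every fixed $B$, $\ \Var\la\bar G,B\ra\lesssim\frac1n\|H^{1/2}RBRH^{1/2}\|_\Fr^2$.
\item $\E(\bar G-\bar R)A(\bar G-\bar R)^\top\precsim\frac SnHR^2$, and $\E\,\bar GA\bar G^\top\precsim P$.
\end{enumerate}
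\end{lemma}

\begin{proof}
Let $S_\nu:=\tr(H^2R_\nu)$ and $M:=I-\eta(H+\nu I)$. Since $\mu/\kappa\le\nu\le\kappa\mu$, we have $R/\kappa\preceq R_\nu\preceq\kappa R$, and hence $\eta(S_\nu+\nu)\le\eta\kappa(S+\mu)\le1/4$. As in \eqref{eq:facts}, $\lambda_1\le S_\nu+\nu$. Therefore $0\preceq M\preceq(1-\eta\nu)I$ and $\eta\sum_{l\ge0}M^l=R_\nu$.

The matrices $\xi_j:=G_{j-1}(x_jx_j^\top-H)$ are martingale differences, and $G_k=G_{k-1}M+\eta I-\eta\xi_k$. Unrolling gives
\begin{equation}\label{eq:unroll}
G_k=(I-M^k)R_\nu-\eta\sum_{j\le k}\xi_jM^{k-j}.
\end{equation}

\paragraph{The mean.}
By \eqref{eq:unroll}, $\bar R$ is diagonal and $0\preceq R_\nu-\bar R\preceq e^{-\eta b(H+\nu I)}R_\nu$. The two-sided bound on $\bar R$ follows because $\eta b\nu\ge\eta_0\mu_-n/21=T/(168\kappa^2)$. Using $e^{-t}\le1/t$, we also get
\[
\|H^{1/2}(\bar R-R_\nu)A^{1/2}\|_\Fr^2\le\sum_i\frac{\lambda_i^2(\lambda_i+\mu)}{2\eta b(\lambda_i+\nu)^3}\lesssim\frac D{\eta n}.
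\]

\paragraph{Stability.}
We show by induction that $\E G_kHG_k^\top\preceq2HR_\nu^2$. This is trivial for $k=0$. If it holds at index $j-1$, then \eqref{eq:gauss}, applied conditionally on $G_{j-1}$, gives for every fixed $B$
\begin{equation}\label{eq:noise}
\E\la\xi_j,B\ra^2\le2\,\E\|H^{1/2}B^\top G_{j-1}H^{1/2}\|_\Fr^2\le4\|H^{1/2}R_\nu BH^{1/2}\|_\Fr^2 .
\end{equation}
Suppose it holds at all indices below $k$. For any vector $w$, \eqref{eq:unroll} and \eqref{eq:noise} yield
\begin{align*}
\E\,w^\top G_kHG_k^\top w=\sum_i\E\la G_k,we_i^\top H^{1/2}\ra^2
&\le w^\top HR_\nu^2w\,\Big(1+4\eta^2\sum_{l\ge0}\tr(H^2M^{2l})\Big)\\
&\le w^\top HR_\nu^2w\,(1+4\eta S_\nu)\le2w^\top HR_\nu^2w .
\end{align*}
This completes the induction, so \eqref{eq:noise} holds for all $j$.

\paragraph{The fluctuation.}
Averaging \eqref{eq:unroll} gives $\bar G-\bar R=-\sum_{j=1}^{2b}\xi_jQ_j$, where
\[
Q_j:=\frac\eta b\sum_{k=\max\{j,b+1\}}^{2b}M^{k-j}
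\]
is diagonal and $0\preceq Q_j\preceq R_\nu/b$. By \eqref{eq:noise},
\[
\Var\la\bar G,B\ra=\sum_{j=1}^{2b}\E\la\xi_j,BQ_j\ra^2\le\frac8b\|H^{1/2}R_\nu BR_\nu H^{1/2}\|_\Fr^2,
\]
which proves the second claim. Take $B=we_i^\top A^{1/2}$ in that claim and sum over $i$. Since $\tr(AR^2H)=S$, we obtain the first half of the third claim. The second half follows from $\bar RA\bar R\precsim P$ and $\frac SnHR^2\preceq\mu HR^2\preceq P$.
\end{proof}

\subsection{Estimating the Ridge Level}

\begin{lemma}[Statistics of one task]\label{lem:task}
For every fixed $B$, the statistics in \eqref{eq:uq} satisfy
\[
\E q(B)=\psi^{-2}\E u(B)=\tr(HBH),\qquad \Var q(B)\le\psi^{-4}\Var u(B)\lesssim\|A^{1/2}BA^{1/2}\|_\Fr^2 .
\]
\end{lemma}

\begin{proof}
The two sets of examples have independent noise, so the conditional mean of $u(B)$ given the covariates is $\psi^2q(B)$. Also $\hat H'$ and $\hat H''$ are independent with mean $H$. This proves the identities and the first inequality.

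Let $v:=\beta^\top H\beta+\sigma^2$, and write $z'=H\beta+w'$ and $z''=H\beta+w''$. Given $\beta$, the vectors $w',w''$ are independent and centered, with covariance at most
\[
\frac1h\E[y_1^2x_1x_1^\top\mid\beta]=\frac1h\big(vH+2H\beta\beta^\top H\big)\preceq\frac{3v}hH .
\]
Moreover, $\E[v\beta\beta^\top]=\psi^2VI+2\psi^4H\preceq3\psi^2VI$, $\E v^2\le3V^2$, and $V/h\le3\psi^2\mu$. The four terms of
\[
u(B)=\beta^\top HBH\beta+w'^\top BH\beta+\beta^\top HBw''+w'^\top Bw''
\]
are uncorrelated. We bound the first by \eqref{eq:gauss} and the others by the estimates just stated:
\[
\psi^{-4}\Var u(B)\lesssim\|HBH\|_\Fr^2+\mu\|H^{1/2}BH\|_\Fr^2+\mu\|HBH^{1/2}\|_\Fr^2+\mu^2\|H^{1/2}BH^{1/2}\|_\Fr^2 .
\]
Since $A=H^2+\mu H$, the right side equals $\|A^{1/2}BA^{1/2}\|_\Fr^2$.
\end{proof}

\begin{lemma}[Error of the ridge level]\label{lem:mu}
We have $\displaystyle\E\Big(\frac{\hat\mu}\mu-1\Big)^2\lesssim\frac1{1+TD}+\frac S{n\mu}$.
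\end{lemma}

\begin{proof}
Let $B:=G'^\top G''$ and $g:=\tr(HBH)=\la G',G''H^2\ra$. By independence and Lemma~\ref{lem:pass},
\[
\bar g:=\E g=\tr(\bar R^2H^2)\asymp D,\qquad W:=\E G'AG'^\top=\E G''AG''^\top\precsim P .
\]
Independence also gives
\begin{equation}\label{eq:factor}
\E\|A^{1/2}BA^{1/2}\|_\Fr^2=\E\tr\big(G'AG'^\top G''AG''^\top\big)=\tr(W^2)\lesssim\tr(P^2)=D .
\end{equation}
To bound $\Var g$, condition on $G''$ and apply Lemma~\ref{lem:pass}(2) twice:
\begin{align*}
\Var g=\E\Var(g\mid G'')+\Var\la G'',\bar RH^2\ra
&\lesssim\frac1n\E\tr\big(HR^2G''H^5R^2G''^\top\big)+\frac1n\sum_ip_i^6\\
&\le\frac{m\mu}n\tr(HR^2W)+\frac Dn\lesssim\frac DT .
\end{align*}
Here we used $H^5R^2\preceq\lambda_1H^2\preceq m\mu A$ and $\mu HR^2\preceq P$. Fold 3 is independent of $B$. By Lemma~\ref{lem:task}, \eqref{eq:factor}, and the law of total variance, both $\hat q$ and $\hat u/\psi^2$ have mean $\bar g$ and variance $O(D/T)$.

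Given $\beta$, the labels of a task are i.i.d.\ $\Ncal(0,v)$. Hence $\E\hat V=V$, and by \eqref{eq:facts},
\[
\frac{\Var\hat V}{V^2}=\frac{\Var v+2\E v^2/m}{\tau V^2}\lesssim\frac1T\Big(\frac{\tr(H^2)}{m^2\mu^2}+\frac1m\Big)\lesssim\frac S{n\mu}+\frac1n .
\]

Define $a_1:=\hat V/V-1$, $a_2:=\hat q/\bar g-1$, and $a_3:=\hat u/(\psi^2\bar g)-1$. Then
\[
\frac{\hat V\hat q}{m\hat u}=\mu\,\frac{(1+a_1)(1+a_2)}{1+a_3}.
\]
Projection onto an interval containing $\mu$ cannot increase the distance to $\mu$. So $(\hat\mu/\mu-1)^2\lesssim\sum_ja_j^2$ when all $|a_j|\le1/2$. In every case $|\hat\mu/\mu-1|\le\kappa$. Thus $(\hat\mu/\mu-1)^2\lesssim\min\{1,\sum_ja_j^2\}$, and
\[
\E\Big(\frac{\hat\mu}\mu-1\Big)^2\lesssim\min\Big\{1,\ \frac1{TD}+\frac1n+\frac S{n\mu}\Big\}.
\]
The claim follows because $TD\le n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Condition on the first three folds, which fixes $\nu=\hat\mu$, and decompose
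\[
\bar G-R=(\bar G-\bar R)+(\bar R-R_\nu)+(R_\nu-R).
\]
Lemma~\ref{lem:pass}(3), Lemma~\ref{lem:pass}(1), and \eqref{eq:shift} bound the three terms in turn:
\[
\E[\ell(\bar G)\mid\hat\mu]\lesssim\frac{SD}n+\frac D{\eta n}+\Big(\frac{\hat\mu}\mu-1\Big)^2\mu F .
\]
Now \eqref{eq:loss}, Lemma~\ref{lem:mu}, and $F\le D$ give the first inequality in \eqref{eq:main}. By \eqref{eq:facts}, we have $\rho_T\le V(1+D)/n$, $\psi^2/\eta\le8\kappa^2V$, and $D\le\min\{d,m\}$. These give the other two.

If $\eta\asymp\eta_1$, then $D/(\eta n)\lesssim SD/n+\mu D/n$, so it remains to bound $\mu D/n$. If $\lambda_1\ge\mu$, then $S\ge\mu/2$ and $\mu D/n\le2SD/n$. Otherwise all $p_i\le1/2$, so $D\le2F$. Since $1+TD\le2n$, we get $\mu D/n\le4\mu F/(1+TD)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

\begin{proof}
Let $L:=\log(e/\delta)$ and form three parts of $\lfloor T/3\rfloor$ tasks. From each of the first two parts, form $\lceil8\log(4/\delta)\rceil$ groups of equal size $T'\asymp T/L$. By taking $C$ large, we may assume that $T'$ exceeds any given absolute constant.

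We use the median-of-means argument \citep[see][]{lugosi2019}. If a statistic computed on one group has standard deviation $s$, then its median over the groups is within $2s$ of its mean with probability at least $1-\delta/4$. This follows from the inequalities of Chebyshev and Hoeffding. We apply it four times and work on the event that all applications succeed.

\paragraph{Choosing the interval.}
Let $\omega:=\tr(H^2)$ and $U:=\psi^2\omega$. The single-task statistics $y_1^2$, $(x_1^\top x_2)^2$, and $u(I)$ have means $V$, $\omega$, and $U$. The first two have second moments at most $9V^2$ and $9\omega^2$. By Lemma~\ref{lem:task}, the third has standard deviation $O(\psi^2\|A\|_\Fr)=O(U+V\sqrt\omega/m)$. The medians of their group averages on the first part therefore satisfy
\[
|\tilde V-V|\le\varepsilon V,\qquad|\tilde\omega-\omega|\le\varepsilon\omega,\qquad|\tilde U-U|\le\varepsilon U+w,\qquad w:=\frac{\varepsilon V\sqrt\omega}m .
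\]
Here $\varepsilon:=C_1/\sqrt{T'}\le1/34$ for an absolute constant $C_1$. The observable quantity $\tilde w:=\varepsilon\tilde V\sqrt{\tilde\omega}/m$ lies in $[w/2,2w]$.

If $\tilde U\le12\tilde w$, the rule outputs $\hat\Gamma=0$. In this case $\frac34U\le25w$, so $\omega\le(34\varepsilon\mu)^2\le\mu^2$. Thus all $p_i\le1/2$, which gives $S\le4\mu F$. Also $TD\le T\omega/\mu^2\lesssim L$. Hence
\[
\Delta_N(0)\le\psi^2S\le4(1+TD)\rho_T\lesssim L\rho_T .
\]

Otherwise $\frac54U+w>6w$, so $w<U/4$ and $|\tilde U-U|\le U/2$. Then $\mu_0:=\tilde V\tilde\omega/(m\tilde U)$ lies in $[\mu/4,4\mu]$. We set $[\mu_-,\mu_+]:=[\mu_0/4,4\mu_0]$, which contains $\mu$ and has $\kappa=16$.

\paragraph{Choosing the stepsize.}
Condition on the first part, and divide each group of the second part into four folds as in our rule. In each group, compute $G'$ on fold 1 with $\eta=\eta_0$ and $\nu=\mu_+$, and average $q(G')$ over fold 3. By Lemmas~\ref{lem:pass} and~\ref{lem:task}, this statistic has mean $\tr(\bar RH^2)\in[c_\kappa S,S]$. Its variance is at most a constant times
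\[
\frac1{T'}\E\|A^{1/2}G'A^{1/2}\|_\Fr^2+\Var\la G',H^2\ra\lesssim\frac{\tr(AP)+\|HP^2\|_\Fr^2}{T'}\le\frac{2\tr(H^2)}{T'}\le\frac{2(S+\mu)^2}{T'},
\]
where the last step is \eqref{eq:facts}. As $T'$ is large, the median $\tilde S$ is within $c_\kappa(S+\mu)/2$ of the mean. Therefore
\[
\tfrac12c_\kappa(S+\mu)\le\tilde S+\mu_+\le17(S+\mu).
\]
So $\eta:=\max\{\eta_0,\ c_\kappa/(8\kappa(\tilde S+\mu_+))\}$ satisfies $\eta_0\le\eta\le\eta_1$ and $\eta\asymp\eta_1$.

We run the rule of Theorem~\ref{thm:main} on the third part with these hyperparameters, and output $0$ if they are undefined. On the above event, its conditional expected excess risk is $O(\rho_{\lfloor T/3\rfloor})=O(\rho_T)$.
\end{proof}

\section{Minimax Lower Bounds}\label{app:lower}

\subsection{Standard Tools}

\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item If $f,f'\ge0$, $f+f'\ge a$, and $\KL(\mathbb P'\|\mathbb P)\le1/2$, then $\E f+\E'f'\ge a\int\min\{d\mathbb P,d\mathbb P'\}\ge a/2$ by Pinsker's inequality.
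\item If $E:=K^{-1/2}K'K^{-1/2}-I\succeq-I/2$, then $\KL(\Ncal(0,K')\|\Ncal(0,K))\le\frac12\|E\|_\Fr^2$. This holds because $t-\log(1+t)\le t^2$ for $t\ge-1/2$.
\item A symmetric $k\times k$ matrix with independent uniform signs on and above the diagonal has operator norm at most $C\sqrt k$ with probability at least $3/4$, for an absolute constant $C$ \citep[Corollary~4.4.8]{vershynin2018}.
\item If $Z$ is a $k\times(k+p)$ standard Gaussian matrix with $k\ge2$ and $p\ge4$, then its pseudoinverse satisfies $\mathbb P\big(\|Z^\dagger\|\ge te\sqrt{k+p}/(p+1)\big)\le t^{-(p+1)}$ for $t\ge1$ \citep[Proposition~10.4]{halko2011}.
\item A polynomial $Y$ of degree at most two in Gaussian variables satisfies $(\E Y^4)^{1/2}\le9\,\E Y^2$ \citep[Chapter~5]{janson1997}.
\end{enumerate}

Theorem~\ref{thm:lower} follows by averaging the bounds in Lemmas~\ref{lem:cov} and~\ref{lem:level}. In their proofs we write an arbitrary estimator as $\hat\Gamma=\frac NmG$ and use \eqref{eq:loss}, noting that $N/m\ge1/2$.

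\subsection{The Cost of Learning the Covariance}

\begin{lemma}\label{lem:cov}
$\mathfrak M_T(\mathcal U(\theta))\gtrsim\psi^2S_nD_n/n$.
\end{lemma}

\begin{proof}
Let $k:=\min\{n,d\}$. Let $\Xi\in\mathbb R^{d\times d}$ have a random sign matrix as in (T3) as its leading $k\times k$ block, and zeros elsewhere. Put $\varepsilon:=c/\sqrt n$, and call $\Xi$ \emph{good} if $\|\varepsilon\Xi\|\le1/2$. By (T3), we can fix an absolute constant $c\le1/8$ so that $\Xi$ is good with probability at least $3/4$.

For good $\Xi$, define
\[
H_\Xi:=H^{1/2}(I+\varepsilon\Xi)H^{1/2},\qquad \theta_\Xi:=(H_\Xi,\psi^2,\sigma^2)\in\mathcal U(\theta).
\]
A subscript $\Xi$ marks quantities belonging to $\theta_\Xi$. We have $\mu/2\le\mu_\Xi\le3\mu/2$. Since inversion reverses the semidefinite order,
\[
R_\Xi\succeq\tfrac23R,\qquad P_\Xi=I-(I+H_\Xi/\mu_\Xi)^{-1}\succeq H(H+3\mu I)^{-1}\succeq\tfrac13P .
\]
Also $A_\Xi\succeq\mu_\Xi H_\Xi\succeq\mu H/4$.

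\paragraph{Splitting the loss.}
Let $Y_\Xi:=G(H_\Xi+\mu_\Xi I)-I=(G-R_\Xi)R_\Xi^{-1}$. Because $A_\Xi=R_\Xi^{-1}P_\Xi R_\Xi^{-1}$,
\[
\ell_\Xi(G)=\tr\big(H_\Xi Y_\Xi P_\Xi Y_\Xi^\top\big)\ge\frac16\sum_{i,j}\lambda_ip_j(Y_\Xi)_{ij}^2 .
\]
The bound on $A_\Xi$ gives in addition $\ell_\Xi(G)\ge\frac\mu8\sum_i\lambda_i^2(G-R_\Xi)_{ii}^2$. By \eqref{eq:facts}, $\varepsilon^2S_n\le\mu$. Combining these three inequalities,
\begin{equation}\label{eq:split}
14\,\ell_\Xi(G)\ge\sum_{i,j\le k}\ell_\Xi^{ij},\qquad
\ell_\Xi^{ij}:=\lambda_ip_j\Big((Y_\Xi)_{ij}^2+\varepsilon^2\lambda_i\lambda_j(G-R_\Xi)_{ii}^2\Big).
\end{equation}

\paragraph{Flipping one sign.}
Fix $i,j\le k$, and obtain $\Xi'$ from $\Xi$ by flipping the common sign at $(i,j)$ and $(j,i)$. Suppose both matrices are good. If $i\ne j$, then $\mu_{\Xi'}=\mu_\Xi$ and $|(Y_\Xi-Y_{\Xi'})_{ij}|=2\varepsilon\sqrt{\lambda_i\lambda_j}\,|G_{ii}|$. If $i=j$, this difference is $2\varepsilon\lambda_i(1+1/m)|G_{ii}|$. In either case $(Y_\Xi)_{ij}^2+(Y_{\Xi'})_{ij}^2\ge2\varepsilon^2\lambda_i\lambda_jG_{ii}^2$. So for every $G$,
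\begin{equation}\label{eq:sep}
\ell_\Xi^{ij}+\ell_{\Xi'}^{ij}\ge\varepsilon^2\lambda_i^2\lambda_jp_j\big(G_{ii}^2+(G-R_\Xi)_{ii}^2\big)\ge\frac12\varepsilon^2\lambda_i^2\lambda_jp_j(R_\Xi)_{ii}^2\ge\frac29\varepsilon^2p_i^2\lambda_jp_j .
\end{equation}
The law of the labels given the covariates is the same under $\theta_\Xi$ and $\theta_{\Xi'}$. By data processing, the KL divergence between the two datasets is at most
\[
n\KL\big(\Ncal(0,I+\varepsilon\Xi')\,\|\,\Ncal(0,I+\varepsilon\Xi)\big)\le16n\varepsilon^2\le\tfrac14 .
\]
Here we applied (T2), with $\|E\|\le4\varepsilon\le1/2$ and $\|E\|_\Fr^2\le32\varepsilon^2$.

\paragraph{Averaging.}
The flip preserves the law of $\Xi$, and both matrices are good with probability at least $1/2$. By (T1) and \eqref{eq:sep},
\[
\E_\Xi\big[\mathbf 1\{\Xi\text{ good}\}\,\E_{\theta_\Xi}\ell_\Xi^{ij}\big]
\ge\frac12\E_\Xi\Big[\mathbf 1\{\Xi,\Xi'\text{ good}\}\big(\E_{\theta_\Xi}\ell_\Xi^{ij}+\E_{\theta_{\Xi'}}\ell_{\Xi'}^{ij}\big)\Big]\ge\frac{\varepsilon^2}{36}p_i^2\lambda_jp_j .
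\]
Sum over $i,j\le k$ and use \eqref{eq:split}. It follows that $\E_{\theta_\Xi}\ell_\Xi(G)\gtrsim S_nD_n/n$ for some good $\Xi$.
\end{proof}

\subsection{The Cost of Learning the Ridge Level}

\begin{lemma}\label{lem:level}
$\mathfrak M_T(\mathcal U(\theta))\gtrsim\psi^2\mu F/(1+TD)$.
\end{lemma}

\begin{proof}
Let $J:=\{i:\lambda_i>\mu/40\}$. Then $|J|\le40m$ by \eqref{eq:facts}. Also $p_i>1/41$ on $J$, so $|J|\lesssim D$.

Suppose first that $\sum_{i\in J}\lambda_i\ge m\mu/2$. The largest $\min\{|J|,m\}$ eigenvalues then sum to at least $m\mu/80$, so $S_n\gtrsim m\mu$ and $D_n\gtrsim1$. Hence $S_nD_n/n\gtrsim\mu/T\ge\mu F/(1+TD)$, and Lemma~\ref{lem:cov} gives the claim. From now on we may assume that
\[
V_0:=\sigma^2+\psi^2\Lambda\ge V/2,\qquad\text{where }\Lambda:=\sum_{i\notin J}\lambda_i .
\]

\paragraph{Two instances.}
Let $\varepsilon:=c/\sqrt{1+TD}$ for a small constant $c\le1/2$, and let
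\[
\theta':=\big(H,\ (1-\varepsilon)\psi^2,\ \sigma^2+\varepsilon\psi^2\Lambda\big).
\]
Then $V'=(1-\varepsilon)V+\varepsilon V_0$, so $\theta'\in\mathcal U(\theta)$ and
\[
\frac{\mu'}\mu-1=\frac{\varepsilon V_0}{(1-\varepsilon)V}\in\Big[\frac\varepsilon2,\,1\Big].
\]
In particular $A'\succeq A$. By the triangle inequality and \eqref{eq:shift}, the excess risks of any parameter under $\theta$ and $\theta'$ sum to at least a constant times $\psi^2\ell(R_{\mu'})\gtrsim\psi^2\varepsilon^2\mu F$. By (T1), it suffices to show that the KL divergence of one task is $O(\varepsilon^2D)$ and then to take $c$ small.

\paragraph{The divergence.}
The covariates of a task have the same law under both instances. They form an $m\times d$ matrix with columns $\sqrt{\lambda_i}g_i$, where the $g_i\sim\Ncal(0,I_m)$ are independent. Given them, the label vector is a centered Gaussian. Its covariance under $\theta$ is
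\[
K:=K_0+\psi^2\sum_{i\in J}\lambda_ig_ig_i^\top,\qquad K_0:=\sigma^2I+\psi^2\sum_{i\notin J}\lambda_ig_ig_i^\top,
\]
and under $\theta'$ it is $(1-\varepsilon)K+\varepsilon V_0I$. We prove below that
\begin{equation}\label{eq:moments}
\E\|K_0^{-1}\|^4\lesssim V^{-4},\qquad\big(\E\|K_0-V_0I\|_\Fr^4\big)^{1/2}\lesssim V^2D .
\end{equation}
By (T2), the divergence of one task is at most $\frac12\varepsilon^2\E\|V_0K^{-1}-I\|_\Fr^2$. The matrix $K_0^{-1}-K^{-1}$ has rank at most $|J|$ and lies between $0$ and $K_0^{-1}$. Therefore
\[
\|V_0K^{-1}-I\|_\Fr\le V_0\|K_0^{-1}-K^{-1}\|_\Fr+\|V_0K_0^{-1}-I\|_\Fr\le\|K_0^{-1}\|\Big(V_0\sqrt{|J|}+\|K_0-V_0I\|_\Fr\Big).
\]
The Cauchy--Schwarz inequality and \eqref{eq:moments} now give $\E\|V_0K^{-1}-I\|_\Fr^2\lesssim|J|+D\lesssim D$, as needed.

\paragraph{Proof of \eqref{eq:moments}.}
For $i\notin J$ we have $\lambda_i\le2\mu p_i$. Apply Minkowski's inequality to the sum of squared entries, and then (T5) to each entry:
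\[
\big(\E\|K_0-V_0I\|_\Fr^4\big)^{1/2}\le9\,\E\|K_0-V_0I\|_\Fr^2=9\psi^4m(m+1)\sum_{i\notin J}\lambda_i^2\lesssim V^2D .
\]
The bound on $K_0^{-1}$ is immediate if $\sigma^2\ge V/4$. Otherwise $\psi^2\Lambda\ge V/4$, that is, $\Lambda\ge m\mu/4$. The probability vector $(\lambda_i/\Lambda)_{i\notin J}$ then has entries at most $1/(10m)$. The extreme points of the set of such vectors are the uniform distributions on sets of size $10m$. So $\sum_{i\notin J}(\lambda_i/\Lambda)g_ig_i^\top$ is a convex combination, with deterministic weights, of matrices distributed as $ZZ^\top/(10m)$, where $Z$ is an $m\times10m$ standard Gaussian matrix. The map $X\mapsto\lambda_{\min}(X)^{-4}$ is convex on positive definite matrices, so
\[
\E\|K_0^{-1}\|^4\le(4/V)^4\,\E\big(\sqrt{10m}\,\|Z^\dagger\|\big)^8 .
\]
By (T4) with $p=9m\ge18$, we have $\mathbb P(\sqrt{10m}\,\|Z^\dagger\|\ge10et/9)\le t^{-19}$ for $t\ge1$. The last expectation is therefore bounded by an absolute constant.
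\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

\begin{proof}
For $\theta'\in\mathcal U(\theta)$ we have $\mu'\asymp\mu$, and $\lambda_i'\asymp\lambda_i$ by monotonicity of eigenvalues. Hence $p_i'\asymp p_i$ and $1-p_i'\asymp1-p_i$, so $\mathcal U(\theta)\subseteq\mathcal V(\theta)$ when $C_0$ is large.

On $\mathcal V(\theta)$, use the interval $[\mu/C_0^2,\,C_0^2\mu]$, and let $\eta$ be the infimum of $\eta_1$ over the class. For every member of the class, $\eta_0\le\eta\le\eta_1$ and $\eta\asymp\eta_1$. Theorem~\ref{thm:main} then gives the upper bounds in the first two claims.

For the lower bounds, let $t:=D-D_n$. If $i>n$, then $p_i\le\lambda_i/\mu\le m/n=1/T\le1/4$. Consequently $t\le m/T$. Moreover, the indices $i>n$ contribute between $t/2$ and $2t$ to each of $S/\mu$, $D$, and $F$.

\paragraph{The first claim.}
If $t\le D_n$, then $S_n/S\ge D_n/D\ge1/2$, because $\lambda_ip_i=(\lambda_i+\mu)p_i^2$ and $\lambda_i+\mu$ is nonincreasing. The bound in Theorem~\ref{thm:lower} is then of order $\rho_T$. If $D_n<t\le1$, then $D\le2$ and $F\ge D/4$. So $\mu F/(1+TD)\gtrsim\mu D/T\ge SD/n$, and that bound is again of order $\rho_T$. Finally, $T\ge m$ implies $t\le1$, and $T\ge d/m$ implies $t=0$.

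\paragraph{The second claim.}
By the first claim we may assume $t>1$. Replace the eigenvalues with index $i>n$ by $\lfloor t\rfloor$ copies of $\mu$ and by zeros. This does not increase the trace, since $\sum_{i>n}\lambda_i\ge\mu t$. Increase $\sigma^2$ so that $V$ and $\mu$ stay the same, and call the result $\theta^\circ$. The new eigenvalues contribute $\lfloor t\rfloor/2$, $\lfloor t\rfloor/4$, and $\lfloor t\rfloor/8$ to $S/\mu$, $D$, and $F$. So these sums change by constant factors, and $\mathcal U(\theta^\circ)\subseteq\mathcal V(\theta)$ for large $C_0$. The new covariance has rank at most $n+m\le2n$, so its $n$ largest eigenvalues carry at least half of its sum $D$. The first claim applies to $\theta^\circ$ and gives the lower bound.

\paragraph{The third claim.}
On $\mathcal C_d$ we have $\mu\in[1/(4m),4/m]$, so \eqref{eq:main} with $\eta=\eta_0$ gives the upper bound. For the lower bound, take $\psi^2=1$ and $\sigma^2=1/2$, and let $H$ have $s:=\min\{d,m\}$ nonzero eigenvalues, all equal to $1/(2s)$. Then $V=1$, the neighborhood of this instance lies in $\mathcal C_d$, and $p_i\ge1/3$ for $i\le s$. Hence $S_nD_n\gtrsim s$, and Theorem~\ref{thm:lower} gives $\mathfrak M_T(\mathcal C_d)\gtrsim s/n$ for all $T\ge1$.
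\end{proof}

\section{A Comparison with SGD}\label{app:sgd}

\subsection{Proof of Proposition~\ref{prop:sgd}}

\begin{proof}
Let $a_{ij}:=\lambda_i\tilde\lambda_j$, so that $\Delta_N(\Gamma)=\sum_{i,j}a_{ij}(\Gamma-\Gamma^*)_{ij}^2$ and $a_{ii}(\Gamma^*_{ii})^2=\alpha_i$. The query $x_m$ is independent of $z$, and $\E y_mx_mz^\top=\psi^2H^2=H\Gamma^*\tilde H$. Therefore \eqref{eq:sgd} reads
\[
(\Gamma_t-\Gamma^*)_{ij}=(1-\gamma_ta_{ij})(\Gamma_{t-1}-\Gamma^*)_{ij}+\gamma_t(\zeta_t)_{ij}
\]
for martingale differences $\zeta_t$. The query noise $y_m-\beta^\top x_m$ enters $\zeta_t$ only through the term $(y_m-\beta^\top x_m)x_mz^\top$. It is centered and independent of everything else in $\zeta_t$, so $\E(\zeta_t)_{ij}^2\ge\sigma^2a_{ij}$. Unrolling the recursion gives
\[
a_{ij}\E(\Gamma_T-\Gamma^*)_{ij}^2\ge a_{ij}\pi_{ij}^2(\Gamma^*_{ij})^2+\sigma^2\sum_{t=1}^T\Big(\gamma_ta_{ij}\prod_{k>t}(1-\gamma_ka_{ij})\Big)^2 .
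\]
The $T$ numbers being squared telescope to $1-\pi_{ij}$, so their squares sum to at least $(1-\pi_{ij})^2/T$. Summing over $i,j$ proves the first inequality.

For the second, keep only the pairs with $\lambda_j=\lambda_i$, for which $\pi_{ij}=\pi_{ii}$, and use
\begin{equation}\label{eq:min}
\alpha\pi^2+c(1-\pi)^2\ge\tfrac12\min\{\alpha,c\}\qquad\text{for }\alpha,c\ge0,\ \pi\in\mathbb R .
\end{equation}

For the schedule in \eqref{eq:old}, we have $0\le\gamma_ta_{ij}\le1$ and $\sum_t\gamma_t\asymp\gamma_0\Teff$. Since $1-e^{-a_{ij}\sum_t\gamma_t}\le1-\pi_{ij}\le\min\{1,a_{ij}\sum_t\gamma_t\}$,
\begin{equation}\label{eq:deff}
\sum_{i,j}(1-\pi_{ij})^2\asymp\Deff .
\end{equation}
This gives the last claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:compare}}

\begin{proof}
Applying \eqref{eq:deff} and \eqref{eq:min} with $n=mT$ tasks gives $\mathsf U_n\gtrsim\sum_i\min\{\alpha_i,V/n\}$. On the other hand, $S\le m\mu$ implies
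\[
\rho_T\le\sum_i\Big(\frac{\psi^2\mu p_i^2}T+\frac{\psi^2\mu p_i^2}{1+TD}\Big).
\]
Each of the two fractions is at most $\psi^2\mu p_i^2\le\psi^2\lambda_ip_i\le2\alpha_i$. Since $p_i^2\le\min\{1,D\}$, each is also at most $\psi^2\mu/T=V/n$. Thus $\rho_T\le4\sum_i\min\{\alpha_i,V/n\}\lesssim\mathsf U_n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:examples}}

\begin{proof}
Here $\mu\asymp1/N$, so $p_i\asymp\min\{1,N\lambda_i\}$.

\paragraph{The uniform spectrum.}
For $i\le s$ we have $p_i\asymp N/s$ and $1-p_i\asymp1$. Hence $S\asymp N/s$ and $D\asymp F\asymp N^2/s$. Substituting into \eqref{eq:rate} gives the claim.

\paragraph{The polynomial and exponential spectra.}
In both cases $S\asymp1$. Splitting the sum at $\lambda_i=1/N$ gives $D\asymp N^{1/a}$ and $D\asymp\log(N+1)$, respectively. The second term of $\rho_T$ is at most $V/n$, so the first term dominates and $\rho_T\asymp D/(NT)$.
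\end{proof}

\end{document}
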